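\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\textbf{\Large Multinomial Goodness-of-Fit and Sample Splitting:\\ A Short Proof of Minimax Optimality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim (2018) that a class of weighted $U$-statistics yields minimax rate optimal tests of multinomial goodness-of-fit. The statistic is an average of inner products of two independent half-sample means. The $L^2$ norm of such an inner product is a Frobenius norm, so the triangle inequality can replace the usual computation and term-by-term estimation of the variance under the alternative. We keep the same test, critical value and dependence on both error probabilities, and obtain an explicit constant.
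\end{abstract}

\section{Introduction}
Let $n,d\geq 2$, and let $\bX_1,\ldots,\bX_n$ be independent random vectors, each equal to the $j$th standard basis vector of $\mathbb{R}^d$ with probability $\pi_j$. For a known probability vector $\pi_0$ and a separation $\epsilon>0$, we wish to test
\begin{align}\label{eq:problem}
H_0:\pi=\pi_0\quad\text{against}\quad H_1:\|\pi-\pi_0\|_1\geq\epsilon.
\end{align}
When $d$ is large, bins of small null probability can make Pearson's statistic unreliable. \citet{kim} therefore replaces its denominators by positive weights $w_1,\ldots,w_d$ and removes its diagonal terms. With $A=\diag(w_1^{-1},\ldots,w_d^{-1})$, this gives
\begin{align}\label{eq:U}
U=\binom n2^{-1}\sum_{1\leq i<j\leq n}(\bX_i-\pi_0)^\top A(\bX_j-\pi_0).
\end{align}
Theorem 4.1 of that paper shows that a test based on $U$ attains the global minimax separation rate $d^{1/4}/\sqrt n$ whenever $w$ is comparable to a mixture of $\pi_0$ and the uniform distribution. This is the theorem that we reprove. The same paper derives Poisson and Gaussian limits from general limit theorems. They play no part in the minimax result and are not treated here.

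\vskip .8em
\noindent\textbf{Main results.} The argument has two parts.
\begin{enumerate}
\item \emph{A norm inequality (Section~\ref{sec:split})}: The $L^2$ norm of $U$ exceeds its mean by at most the Frobenius norm of one covariance matrix divided by $\lfloor n/2\rfloor$.
\item \emph{Minimax optimality (Section~\ref{sec:minimax})}: A single estimate of that Frobenius norm controls both the critical value and the type II error, and gives the theorem in full.
\end{enumerate}

\vskip .8em
\noindent\textbf{Related work.} The proof of \citet{kim} computes the variance of $U$ exactly, expands a trace, and bounds the outcome by four sums, one of them cubic in $\pi-\pi_0$. Each sum is then compared with the mean by a separate argument. This follows the analysis of the truncated chi-squared test by \citet{bw}, in which the sample size is Poisson. \citet{adk} also start from an exact Poissonized variance. We retain from these works the use of Chebyshev's inequality, the Cauchy--Schwarz bound on the mean, and the idea that a lower bound on the denominators lets the mean control the fluctuations.

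There are several other routes to the same rate. For the uniform null, \citet{dgpp} analyze the collision count through its variance and a case distinction. The reduction of \citet{dk} is short, but it leads to a different test, and it relies on a norm estimator and on the variance analysis of \citet{cdvv}. More recently, \citet{dfmo} and \citet{wog} have shortened variance calculations for quadratic statistics by means of the Efron--Stein inequality.

Bounding a $U$-statistic by writing it as an average of simpler statistics is an idea of \citet{hoeffding}. Inner products of half-sample means are used as test statistics by \citet{kr}, and are related to the bipartite collision statistic discussed by \citet{canonne}. Our contribution is to combine these devices so that no variance expansion is needed under the alternative. The splitting takes place only in the proof.

\vskip .8em
\noindent\textbf{Outline.} Section~\ref{sec:split} states the norm inequality and Section~\ref{sec:minimax} the minimax theorem. Section~\ref{sec:summary} explains where the saving comes from. Appendix~\ref{sec:proofs} contains complete proofs, which invoke no result from the papers cited.

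\section{The $U$-statistic as an Average over Sample Splits}\label{sec:split}
Put $\bZ_i=A^{1/2}(\bX_i-\pi_0)$, so that $U$ is the average of $\bZ_i^\top\bZ_j$ over $i\neq j$. The mean and covariance matrix of $\bZ_i$ are
\begin{align*}
\mu=A^{1/2}(\pi-\pi_0)\quad\text{and}\quad S=A^{1/2}\Sigma A^{1/2},\qquad\text{where }\Sigma=\diag(\pi)-\pi\pi^\top.
\end{align*}
We write $S_0$ and $\Sigma_0$ for these matrices when $\pi=\pi_0$. By independence,
\begin{align*}
\theta:=\mE[U]=\|\mu\|_2^2=\sum_{j=1}^d\frac{(\pi_j-\pi_{0,j})^2}{w_j}.
\end{align*}
Let $\|Y\|_{L^2}=(\mE[Y^2])^{1/2}$, and let $\|M\|_F=(\sum_{j,k}M_{jk}^2)^{1/2}$ be the Frobenius norm.

\begin{lemma}[Norm inequality]\label{lem:norm}
With $m=\lfloor n/2\rfloor$,
\begin{align*}
\|U\|_{L^2}\;\leq\;\Big\|\mu\mu^\top+\frac Sm\Big\|_F\;\leq\;\theta+\frac{\|S\|_F}{m}.
\end{align*}
\end{lemma}

Thus $U$ concentrates around its mean once $\|S\|_F/m$ is small compared with $\theta$.

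\begin{remark}
The inequality can also be deduced from the exact variance formula, and variance bounds of the same strength are familiar in $\ell_2$ testing \citep{cdvv,dgpp}. The point here is that it has a direct proof, because $\mu\mu^\top+S/m$ is the second moment matrix of the mean of $m$ of the $\bZ_i$.
\end{remark}

\section{Minimax Optimality}\label{sec:minimax}
For $\alpha\in(0,1)$, the test of \citet{kim} rejects $H_0$ when $U>t_\alpha$, where
\begin{align*}
t_\alpha=\sqrt{\frac1\alpha\binom n2^{-1}\tr\{(A\Sigma_0)^2\}}=\frac{\|S_0\|_F}{\sqrt{\alpha\binom n2}}.
\end{align*}

\subsection{Upper bound}
The weights enter our bound only through the number
\begin{align*}
K=\Big(\sum_{j=1}^d w_j\Big)\max_{1\leq j\leq d}\frac{\max\{\pi_{0,j},1/d\}}{w_j}.
\end{align*}

\begin{theorem}[Size and power]\label{thm:main}
For every $\pi_0$ and all positive weights, $\mP_{\pi_0}(U>t_\alpha)\leq\alpha$. If $\zeta\in(0,1]$ and
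\begin{align}\label{eq:sep}
\epsilon^2\geq\frac{36K\sqrt d}{n}\left[\frac1{\sqrt\alpha}+\frac1\zeta\right],
\end{align}
then $\mP_\pi(U\leq t_\alpha)\leq\zeta$ for every $\pi$ with $\|\pi-\pi_0\|_1\geq\epsilon$.
\end{theorem}

\begin{example}[Weights comparable to a mixture]\label{ex:mix}
Theorem 4.1 of \citet{kim} assumes that, for fixed $C_1,C_2>0$ and $\gamma\in(0,1)$,
\begin{align*}
C_1\{\gamma\pi_{0,j}+(1-\gamma)/d\}\leq w_j\leq C_2\{\gamma\pi_{0,j}+(1-\gamma)/d\}\quad\text{for all }j.
\end{align*}
Then $\sum_jw_j\leq C_2$ and $w_j\geq C_1\min\{\gamma,1-\gamma\}\max\{\pi_{0,j},1/d\}$, so
\begin{align*}
K\leq\frac{C_2}{C_1\min\{\gamma,1-\gamma\}}.
\end{align*}
Theorem~\ref{thm:main} therefore gives the size and power guarantees of that theorem for its whole class of weights. As in the original proof, the constant depends only on $C_1$, $C_2$ and $\gamma$. For the equal mixture $w_j=(\pi_{0,j}+1/d)/2$ and for the truncated weights $w_j=\max\{\pi_{0,j},1/d\}$, we have $K\leq2$.
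\end{example}

\subsection{Lower bound}
To conclude that the rate is optimal, \citet{kim} quotes a known lower bound. For completeness we include it with its standard proof, whose construction is due to \citet{paninski}.

\begin{proposition}[Known lower bound]\label{prop:lower}
There is a $\pi_0$ such that, for every $\epsilon\in(0,1]$, every level $\alpha$ test of \eqref{eq:problem} has worst-case type II error at least
\begin{align*}
1-\alpha-\big\{\exp(2n^2\epsilon^4/d)-1\big\}^{1/2}.
\end{align*}
\end{proposition}

Fix $\alpha$ and $0<\zeta<1-\alpha$. In the worst case over $\pi_0$, the proposition shows that a separation of order $\min\{1,d^{1/4}/\sqrt n\}$ is necessary for type II error at most $\zeta$. By Theorem~\ref{thm:main}, and since $H_1$ is empty for $\epsilon>2$, this order suffices whenever $K$ is bounded. In particular, all the tests of Example~\ref{ex:mix} are globally minimax rate optimal.

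\section{Summary and Discussion}\label{sec:summary}
The variance of $U$ has a linear part, involving $\mu^\top S\mu$, and a quadratic part, involving $\|S\|_F^2$. Writing $\pi=\pi_0+(\pi-\pi_0)$ in each part produces the four sums of the original proof. These sums correspond to the terms of an expanded square, and by working with norms we never expand it. The quantity $\mu^\top S\mu$ does not arise, and neither does the cubic sum. What remains is the triangle inequality, used in $L^2$, for matrices and in $\mathbb{R}^d$, followed by the estimate of one ratio. The proof also shows that the binwise upper bound on the weights is unnecessary, since a bound on their total is enough. We have kept the polynomial dependence on $\alpha$ and $\zeta$ of the original theorem, and do not claim that this dependence is optimal.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:norm}}
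If $V$ and $V'$ are independent copies of a square integrable random vector, then
\begin{align}\label{eq:id}
\mE[(V^\top V')^2]=\sum_{j,k}\mE[V_jV_k]\,\mE[V'_jV'_k]=\big\|\mE[VV^\top]\big\|_F^2.
\end{align}
Let $\bar\bZ_I$ be the mean of the $\bZ_i$ with $i\in I$, and average $\bar\bZ_I^\top\bar\bZ_J$ over all pairs of disjoint $m$-element sets $I,J\subset\{1,\ldots,n\}$. By symmetry every product $\bZ_i^\top\bZ_j$ with $i\neq j$ receives the same weight, so this average is $U$. The averaged terms are identically distributed. Hence the triangle inequality and \eqref{eq:id} give
\begin{align*}
\|U\|_{L^2}\leq\|\bar\bZ_I^\top\bar\bZ_J\|_{L^2}=\|\mu\mu^\top+S/m\|_F\leq\theta+\|S\|_F/m. \tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Size.} Under $H_0$ the $\bZ_i$ are independent and centered, so the products $\bZ_i^\top\bZ_j$, $i<j$, are orthogonal in $L^2$. By \eqref{eq:id}, $\mE[U^2]=\binom n2^{-1}\|S_0\|_F^2=\alpha t_\alpha^2$. If $t_\alpha>0$, Markov's inequality gives $\mP_{\pi_0}(U>t_\alpha)\leq\alpha$. If $t_\alpha=0$, then $U=0$ almost surely and the size is zero.

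\vskip .5em
\noindent\textbf{Power.} Multiplying $w$ by a positive constant changes neither the test nor $K$. We may thus assume that $w_j\geq\max\{\pi_{0,j},1/d\}$ for all $j$ and that $\sum_jw_j=K\geq1$.

With $v=A^{1/2}\pi$, we have $S+vv^\top=\diag(A\pi)$. The two summands have Frobenius inner product $v^\top Sv\geq0$. Therefore, for every $\pi$,
\begin{align}\label{eq:S}
\|S\|_F\leq\|A\pi\|_2\leq\|A\pi_0\|_2+\|A^{1/2}\mu\|_2\leq\sqrt d\,(1+\sqrt\theta).
\end{align}
In particular, $\|S_0\|_F\leq\sqrt d$.

Now let $\|\pi-\pi_0\|_1\geq\epsilon$. Then $\epsilon\leq2$, and $\epsilon^2\leq K\theta$ by the Cauchy--Schwarz inequality. Using $m\geq n/3$ and, in the last step, \eqref{eq:sep}, we obtain
\begin{align*}
r:=\frac{\sqrt d\,(1+\sqrt\theta)}{m\theta}\leq\frac{3\sqrt d}{n}\left(\frac K{\epsilon^2}+\frac{\sqrt K}{\epsilon}\right)\leq\frac{9K\sqrt d}{n\epsilon^2}\leq\frac{\min\{\sqrt\alpha,\zeta\}}4.
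\end{align*}
Since $\binom n2\geq m^2$, it follows that $t_\alpha\leq\sqrt d/(m\sqrt\alpha)\leq r\theta/\sqrt\alpha\leq\theta/4$. Lemma~\ref{lem:norm} and \eqref{eq:S} give $\|U\|_{L^2}\leq(1+r)\theta$. By Chebyshev's inequality and $r\leq1/4$,
\begin{align*}
\mP_\pi(U\leq t_\alpha)\leq\frac{\mE[U^2]-\theta^2}{(3\theta/4)^2}\leq\frac{16}{9}\,r(2+r)\leq4r\leq\zeta. \tag*{$\square$}
\end{align*}

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $k=\lfloor d/2\rfloor$, and let $\pi_0$ be uniform on the first $2k$ bins. For $\sigma\in\{-1,1\}^k$, let $\pi_\sigma$ give masses $(1\pm\epsilon\sigma_l)/(2k)$ to bins $2l-1$ and $2l$, for $l=1,\ldots,k$. Then $\|\pi_\sigma-\pi_0\|_1=\epsilon$. Let $L$ be the average over $\sigma$ of the likelihood ratio of $\pi_\sigma^{\otimes n}$ to $\pi_0^{\otimes n}$. With $\sigma,\sigma'$ independent and uniform,
\begin{align*}
\mE_{\pi_0}[L^2]=\mE\big[(1+\epsilon^2\sigma^\top\sigma'/k)^n\big]\leq\cosh^k(n\epsilon^2/k)\leq\exp(2n^2\epsilon^4/d).
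\end{align*}
Here we used $0\leq1+x\leq e^x$ for $x\geq-1$, then $\cosh x\leq e^{x^2/2}$ and $k\geq d/4$. For a level $\alpha$ test $\phi$, the type II error averaged over $\sigma$ is
\begin{align*}
\mE_{\pi_0}[(1-\phi)L]\geq1-\alpha-\mE_{\pi_0}|L-1|\geq1-\alpha-\big(\mE_{\pi_0}[L^2]-1\big)^{1/2}.
\end{align*}
The worst-case error is at least this average. \hfill$\square$

\end{document}
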